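# Convergence Rates of Lipschitz Methods for Linear Split Fixed Point Problems Characterize Spaces Isomorphic to Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a real Banach space is isomorphic to a Hilbert space if and only if every bounded linear surjection $A$ from it onto a Banach space admits a Lipschitz mapping $f$ with $\sup_{\|b\|\le1}\|Af(b)-b\|<1$. This strengthens the Lindenstrauss–Tzafriri theorem and its Lipschitz version, both of which require exact inverses. Consequently, every other Banach space carries a family of perfectly conditioned linear split fixed point problems with the following property: a method whose iterates are Lipschitz on bounded sets of data misses any prescribed convergence rate for generic data. For a single operator from a reflexive space to a Hilbert space, we show that a Lipschitz approximate inverse can be replaced by a linear one. An example shows that this can fail when the range is not Hilbertian.

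**MSC:** 47H09; 47J25; 46B80; 46C15

**Keywords:** split fixed point problem; hybrid steepest descent method; Lipschitz approximate inverse; complemented subspace; type and cotype

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $T:E_1\to E_1$ and $S:E_2\to E_2$ be mappings. The split fixed point problem (SFPP) asks for a point of

$$\Omega=\{x\in Fix(T):Ax\in Fix(S)\}.\tag{1.1}$$

It goes back to Censor and Segal [1] and contains the split feasibility problem of Censor and Elfving [2].

In Hilbert spaces the usual algorithms, beginning with that of Byrne [3], rest on the step $I-\gamma A^*(I-S)A$. For split feasibility, Jung [4] combined this step with the hybrid steepest descent method of Yamada [5]. In Banach spaces $A^*$ no longer maps $E_2$ into $E_1$, and duality mappings have to be inserted; see [6]. Abkar and Shahrosvand [7] asked whether hybrid steepest descent works for strict pseudo-contractions outside Hilbert spaces. They considered the scheme

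$$x_{n+1}=T_\alpha[I-\gamma B(I-S)A]\,T_\alpha[\beta_n\sigma Vx_n+(I-\beta_n\mu F)x_n],\tag{1.2}$$

where $T_\alpha=(1-\alpha)I+\alpha T$, the mappings $V$ and $F$ are Lipschitz, and $B=J_1^{-1}A^*J_2$.

Their analysis needs $I-\gamma B(I-S)A$ to be nonexpansive, which is false in general (Remark 3.4). One may try to repair the method by choosing another $B$, by accepting a large Lipschitz constant, or by changing the scheme altogether. This leads to the following question.

**Question:** Is there a Banach space, not isomorphic to a Hilbert space, on which split problems can always be solved at some rate by methods built from Lipschitz mappings?

We show that there is none. The obstruction already appears when $T=I$, $S$ is the constant mapping with value $b$, and $A$ is a quotient map. Then $\Omega=A^{-1}(b)$ and $\operatorname{dist}(x,\Omega)=\|Ax-b\|$, so the problem is perfectly conditioned. If $E_1$ is not isomorphic to a Hilbert space, Theorem 3.1 provides such an $A$ for which, on every ball of data $b$, no Lipschitz function of $b$ has a smaller worst-case error than the best constant guess.

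The closest earlier results concern exact inverses. Lindenstrauss and Tzafriri [8] proved that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space. Lindenstrauss [9] showed how to linearize Lipschitz retractions, and Godefroy and Kalton [10] proved that a surjection onto a separable space with a Lipschitz right inverse has a linear one. Linearization followed by [8] gives the known Lipschitz characterizations of Hilbert spaces; see [11] and [12, Theorem 6.1]. An obstruction to approximate inverses for the particular range $c_0$ appears in [13].

That route is not available for approximate inverses. In Example 3.8 a Lipschitz iteration halves the residual at every step, although the kernel of $A$ is uncomplemented. We therefore estimate type and cotype directly, by testing an approximate inverse on correlated Gaussian vectors. The idea of adjoining a Euclidean space and using the graph of an operator comes from [8]. The gluing of finite-dimensional obstructions follows Davis, Dean and Singer [14], and the averaging of Lipschitz mappings is classical [15, Chapter 7].

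## 2. Preliminaries

All spaces are real, and Hilbert norms are written $|\cdot|$. We denote by $J_i$ the normalized duality mapping of $E_i$. A mapping $T$ is $\lambda$-strictly pseudo-contractive if for all $x,y$ there is $j\in J(x-y)$ such that

$$\langle (I-T)x-(I-T)y,j\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2.$$

The identity and the constant mappings have this property for every $\lambda\in(0,1)$.

A linear surjection $A$ is a *quotient map* if $\|b\|=\inf\{\|x\|:Ax=b\}$ for all $b$. In that case $A^*$ is an isometric embedding.

**Definition 2.1.** Let $A:E_1\to E_2$ be a bounded linear operator.

(1) For $\theta\in[0,1)$, an *$(L,\theta)$-inverse* of $A$ is an $L$-Lipschitz mapping $G:E_2\to E_1$ such that $G(0)=0$ and $\|AG(b)-b\|\le\theta\|b\|$ for all $b$.

(2) A *Lipschitz method* for $A$ is a sequence of mappings $x_n:E_2\to E_1$, each Lipschitz on bounded sets. The constants may depend on $n$ in any way.

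(3) The method *has a rate* on $\mathcal D\subset E_2$ if there are positive numbers $\varepsilon_n\to0$ such that $\sup_n\|Ax_n(b)-b\|/\varepsilon_n<\infty$ for each $b\in\mathcal D$.

**Lemma 2.2.** *Let $A:E_1\to E_2$ be a bounded linear surjection. Each of the following conditions implies the next.*

*(i) Some Lipschitz method for $A$ has a rate on a nonmeagre set.*

*(ii) There is a Lipschitz mapping $f$ from a closed ball of radius $\rho>0$ in $E_2$ into $E_1$ with $\sup_b\|Af(b)-b\|<\rho$.*

*(iii) $A$ has an $(L,\theta)$-inverse for some $L$ and some $\theta<1$.*

*Proof.* Assume (i). One of the closed sets $\{b:\|Ax_n(b)-b\|\le m\varepsilon_n\text{ for all }n\}$, $m\in\mathbb N$, contains a closed ball. Then (ii) holds on that ball with $f=x_n$ for large $n$.

Assume (ii), and let $Ax_0$ be the centre of the ball. Replacing $f$ by $z\mapsto(f(Ax_0+\rho z)-x_0)/\rho$, we may suppose that it is the unit ball. Put $G(0)=0$ and $G(b)=\|b\|f(b/\|b\|)$. Since

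$$\|b\|\,\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le2\|b-b'\|,$$

$G$ is Lipschitz with constant at most $\sup\|f\|+2\operatorname{Lip}(f)$. This gives (iii). ∎

**Lemma 2.3.** *If $\|A\|\le1$ and $A$ has an $(L,\theta)$-inverse, then it has a $((1+L)^k,\theta^k)$-inverse for every $k\ge1$.*

*Proof.* Let $G$ be the given inverse and put $r=I-AG$. Then $r$ is $(1+L)$-Lipschitz and $\|r(b)\|\le\theta\|b\|$. The mapping $G_k=\sum_{j=0}^{k-1}G\circ r^j$ is $(1+L)^k$-Lipschitz, vanishes at $0$, and satisfies $AG_k=I-r^k$. ∎

Let $g_1,g_2,\dots$ be independent standard Gaussian variables. For a random vector $\xi$ in a Banach space $X$, put $\|\xi\|_{L_2(X)}=(\mathbb E\|\xi\|^2)^{1/2}$. The Gaussian type 2, cotype 2 and $K$-convexity constants are the least $T_2(X),C_2(X),K(X)\in[0,\infty]$ such that, for all finite sums,

$$\Big\|\sum g_ix_i\Big\|_{L_2(X)}\le T_2(X)\Big(\sum\|x_i\|^2\Big)^{1/2},\qquad \Big(\sum\|x_i\|^2\Big)^{1/2}\le C_2(X)\Big\|\sum g_ix_i\Big\|_{L_2(X)},$$

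$$\Big\|\sum g_i\,\mathbb E(g_i\xi)\Big\|_{L_2(X)}\le K(X)\|\xi\|_{L_2(X)}.$$

Let $0<\dim X<\infty$. Then these constants are finite and at least $1$. For $w_i\in X^*$ we have $\mathbb E\langle\xi,\sum g_iw_i\rangle=\sum\langle\mathbb E(g_i\xi),w_i\rangle$, so the Cauchy–Schwarz inequality gives

$$T_2(X^*)\le K(X)C_2(X).\tag{2.1}$$

We write $d(X)=d(X^*)$ for the Banach–Mazur distance from $X$ to the Euclidean space of the same dimension.

**Lemma 2.4** (Kwapień [16]; Pisier [17, Chapter 2])**.** *A Banach space with finite $T_2$ and $C_2$ is isomorphic to a Hilbert space. If $0<\dim X<\infty$, then*

$$d(X)\le T_2(X)C_2(X)\qquad\text{and}\qquad K(X)\le c\,(1+\log d(X)),$$

*where $c$ is an absolute constant.*

**Lemma 2.5** (see [18])**.**

*(i) (Dvoretzky) For every infinite-dimensional Banach space $E$ and finite-dimensional Hilbert space $H$, there is a linear map $j:H\to E$ with $|h|/2\le\|jh\|\le|h|$.*

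*(ii) (Pietsch) Let $t:\ell_2^m\to X$ be linear. Suppose that $\sum_j\|ta_j\|^2\le M^2$ for every finite family with $\sup_{|y|\le1}\sum_j\langle a_j,y\rangle^2\le1$. Then there is a probability measure $\omega$ on the unit ball of $\ell_2^m$ such that $\|ta\|^2\le M^2\int\langle a,y\rangle^2\,d\omega(y)$ for all $a$.*

*(iii) (Ky Fan) Let $\mathcal F$ be a convex family of real lower semicontinuous convex functions on a compact convex subset of a Hausdorff topological vector space. If each member of $\mathcal F$ is nonpositive somewhere, then all members are nonpositive at a common point.*

The next lemma is a standard consequence of Pietsch's theorem.

**Lemma 2.6.** *Let $X$ be finite-dimensional and $\|\sum_{i=1}^mg_ix_i\|_{L_2(X)}=1$. Then there are a finite-dimensional Hilbert space $H$, vectors $h_i\in H$ and a linear map $u:H\to X$ such that*

$$\|u\|\le1,\qquad uh_i=x_i,\qquad\sum|h_i|^2\le C_2(X)^2.$$

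*Proof.* Define $t:\ell_2^m\to X$ by $te_i=x_i$, and let $(a_j)$ be as in Lemma 2.5(ii). The covariance of $\sum g_ja_j$ is at most the identity. Hence a standard Gaussian vector is distributed as $\sum g_ja_j$ plus an independent centred Gaussian vector. Jensen's inequality gives $\|\sum g_jta_j\|_{L_2(X)}\le1$, so Lemma 2.5(ii) applies with $M=C_2(X)$.

Let $H$ be $\mathbb R^m$ with the seminorm $M(\int\langle a,y\rangle^2d\omega)^{1/2}$, modulo its null space. Let $h_i$ be the class of $e_i$, and let $u$ be induced by $t$. Then $\|u\|\le1$ and $\sum|h_i|^2=M^2\int|y|^2d\omega\le M^2$. ∎

**Lemma 2.7.** *Let $\varphi:Z\to X$ be an $L$-Lipschitz mapping between Banach spaces, and let $\Gamma=\sum_{i=1}^mg_iz_i$ with $z_i\in Z$. Then $\|\mathbb E\,g_i\varphi(\Gamma)\|\le L\|z_i\|$.*

*Proof.* Since $g_i$ is centred and independent of $\Gamma-g_iz_i$,

$$\|\mathbb E\,g_i\varphi(\Gamma)\|=\big\|\mathbb E\,g_i\big(\varphi(\Gamma)-\varphi(\Gamma-g_iz_i)\big)\big\|\le L\|z_i\|\,\mathbb Eg_i^2.\qquad∎$$

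## 3. The Main Result

**Theorem 3.1.** *Let $E_1$ be a Banach space that is not isomorphic to a Hilbert space. Then there is a closed subspace $Y$ such that the quotient map $A:E_1\to E_2=E_1/Y$ has the following properties.*

*(a) Every Lipschitz mapping $f$ from a closed ball of radius $\rho>0$ in $E_2$ into $E_1$ satisfies*

$$\sup_b\|Af(b)-b\|\ge\rho.$$

*(b) For every Lipschitz method $(x_n)$ and every positive sequence $\varepsilon_n\to0$,*

$$\limsup_{n\to\infty}\frac{\|Ax_n(b)-b\|}{\varepsilon_n}=\infty$$

*for all $b$ outside a meagre subset of $E_2$.*

*(c) There are no Lipschitz mapping $U:E_1\to E_1$ and $\theta\in[0,1)$ such that $U$ fixes each point of $Y$ and $\operatorname{dist}(Ux,Y)\le\theta\operatorname{dist}(x,Y)$ for all $x$.*

*Proof.* The proof has six steps. In Steps 1–3, $X\ne\{0\}$ is a finite-dimensional normed space and $L\ge1$ is a number with the following property:

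**(P)** For every finite-dimensional Hilbert space $H$, every quotient map defined on $X\oplus_1H$ has an $(L,\frac12)$-inverse.

**Step 1.** We prove that $C_2(X^*)\le24L^2$.

Put $M=C_2(X^*)$. Take $w_1,\dots,w_m\in X^*$ with $\|\sum g_iw_i\|_{L_2(X^*)}=1$, and put $a=(\sum\|w_i\|^2)^{1/2}$. Lemma 2.6 gives $u:H\to X^*$ and $h_i\in H$ with $\|u\|\le1$, $uh_i=w_i$ and $\sum|h_i|^2\le M^2$. Choose $x_i\in X$ with $\|x_i\|=\|w_i\|$ and $\langle x_i,w_i\rangle=\|w_i\|^2$, and put $z_i=u^*x_i\in H$.

Let $s=1/(4L)$ and define

$$A_0:X\oplus_1H\to H,\qquad A_0(x,h)=u^*x+sh.$$

Let $Z$ be the vector space $H$ with the norm that makes $A_0$ a quotient map. Then

$$\|z\|_Z\le|z|/s,\qquad\|z_i\|_Z\le\|w_i\|,\qquad\|h\|_{Z^*}=\max\{\|uh\|,s|h|\}.$$

Put $\Gamma=\sum g_iz_i$ and $\Xi=\sum g_ih_i$. Since $|z_i|\le\|w_i\|$ and $u\Xi=\sum g_iw_i$, we have

$$\mathbb E\langle\Gamma,\Xi\rangle=a^2,\qquad\|\Gamma\|_{L_2(Z)}\le a/s,\qquad\|\Xi\|_{L_2(Z^*)}\le1+sM.$$

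Let $(G_1,G_2)$ be an $(L,\frac12)$-inverse of $A_0$. Then

$$\Gamma=u^*G_1(\Gamma)+sG_2(\Gamma)+r(\Gamma),\qquad\|r(\Gamma)\|_Z\le\tfrac12\|\Gamma\|_Z.$$

We pair each term with $\Xi$. The Cauchy–Schwarz inequality, together with Lemma 2.7 for the second term, gives

$$\begin{aligned}
\mathbb E\langle G_1(\Gamma),u\Xi\rangle&\le La/s,\\
s\,\mathbb E\langle G_2(\Gamma),\Xi\rangle&=s\sum\langle\mathbb E\,g_iG_2(\Gamma),h_i\rangle\le sL\sum\|w_i\|\,|h_i|\le sLaM,\\
\mathbb E\langle r(\Gamma),\Xi\rangle&\le\frac a{2s}(1+sM).
\end{aligned}$$

Adding and dividing by $a$, we obtain $a\le4L^2+2L+\frac34M$. The supremum of the possible values of $a$ is $M$. Hence $M\le16L^2+8L\le24L^2$.

**Step 2.** We prove that $C_2(X)\le10(8\kappa)^\nu$, where $\kappa=K(X)$ and $\nu=2\log_2(1+L)$.

Choose an integer $k$ with $4\kappa\le2^k<8\kappa$, and put $L'=(1+L)^k$ and $\varepsilon=2^{-k}$. By Lemma 2.3, every quotient map in (P) has an $(L',\varepsilon)$-inverse.

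Now put $M=C_2(X)$. Take $x_1,\dots,x_m\in X$ such that $\Gamma=\sum g_ix_i$ has norm one in $L_2(X)$, and put $a=(\sum\|x_i\|^2)^{1/2}$. Let $u:H\to X$ and $h_i$ be given by Lemma 2.6. Choose $w_i\in X^*$ with $\|w_i\|=\|x_i\|$ and $\langle x_i,w_i\rangle=\|x_i\|^2$, and put $\Xi=\sum g_iw_i$.

Let $s=4L'$ and define

$$A_0:X\oplus_1H\to X,\qquad A_0(x,h)=x+s\,uh.$$

Let $Z$ be the vector space $X$ with the corresponding quotient norm. Then

$$\|z\|_Z\le\|z\|_X,\qquad\|x_i\|_Z\le|h_i|/s,\qquad\|w\|_{Z^*}=\max\{\|w\|_{X^*},s|u^*w|\}.$$

We have $\|u^*\Xi\|_{L_2(H)}\le a$, and (2.1) gives $\|\Xi\|_{L_2(X^*)}\le\kappa Ma$. Therefore

$$\mathbb E\langle\Gamma,\Xi\rangle=a^2,\qquad\|\Gamma\|_{L_2(Z)}\le1,\qquad\|\Xi\|_{L_2(Z^*)}\le(\kappa M+s)a.$$

Let $(G_1,G_2)$ be an $(L',\varepsilon)$-inverse of $A_0$, and write $\Gamma=G_1(\Gamma)+s\,uG_2(\Gamma)+r(\Gamma)$. This time we apply Lemma 2.7 to the first term:

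$$\begin{aligned}
\mathbb E\langle G_1(\Gamma),\Xi\rangle&\le L'\sum\|x_i\|_Z\|w_i\|\le L'Ma/s,\\
s\,\mathbb E\langle G_2(\Gamma),u^*\Xi\rangle&\le sL'a,\\
\mathbb E\langle r(\Gamma),\Xi\rangle&\le\varepsilon(\kappa M+s)a.
\end{aligned}$$

Since $\varepsilon\le\varepsilon\kappa\le\frac14$, these estimates give $a\le\frac12M+4L'^2+L'$. Taking the supremum over $a$, we get $M\le10L'^2\le10(8\kappa)^\nu$.

**Step 3.** We prove that $d(X)\le D(L)$, where $D(L)$ depends only on $L$.

By Lemma 2.4, (2.1) and the first two steps,

$$d(X)\le\kappa\,C_2(X)\,C_2(X^*)\le30L^2(8\kappa)^{\nu+1}\le30L^2\big[8c(1+\log d(X))\big]^{\nu+1}.$$

The claim follows because $t/(1+\log t)^{\nu+1}\to\infty$ as $t\to\infty$.

**Step 4.** For a finite-dimensional subspace $W\subset E_1^*$, let $R_W:E_1^{**}\to W^*$ be the restriction map. We prove that for every finite-dimensional $N\subset E_1$ and every $L\ge1$ there is a finite-dimensional $W\subset N^\perp$ such that $R_W$ has no $(L,\frac12)$-inverse.

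Say that a subspace $N'\subset E_1$ *norms* $W$ if $\|w\|\le2\|w|_{N'}\|$ for all $w\in W$. By compactness, every finite-dimensional $W$ is normed by a finite-dimensional subspace.

Suppose that the claim fails for some $N$ and $L$. Take any nonzero finite-dimensional subspace of $N^\perp$, and regard it as the dual $X^*$ of a space $X$. Let $H$ be a finite-dimensional Hilbert space. Choose a finite-dimensional $N'\supset N$ that norms $X^*$, and take $j:H\to N'^\perp$ from Lemma 2.5(i). Define

$$\iota:X^*\oplus_\infty H\to N^\perp\subset E_1^*,\qquad\iota(w,h)=w+jh.$$

Restriction to $N'$ gives $\|w\|\le2\|w+jh\|$, and hence $|h|\le6\|w+jh\|$. Thus $\|\iota\|\le2$, and the inverse of $\iota$ on its range has norm at most $6$.

Let $A_0:X\oplus_1H\to Z$ be a quotient map, and put $W=\iota A_0^*(Z^*)$. Let $\Theta:W^*\to Z$ be the adjoint of the isomorphism $\iota A_0^*:Z^*\to W$. With $\iota^*:E_1^{**}\to X\oplus_1H$, we have

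$$A_0\iota^*=\Theta R_W,\qquad\|\Theta\|\le2,\qquad\|\Theta^{-1}\|\le6.$$

By assumption and Lemma 2.3, $R_W$ has a $((1+L)^5,\frac1{32})$-inverse $G$. Then $\iota^*G\Theta^{-1}$ is a $(12(1+L)^5,\frac12)$-inverse of $A_0$. So $X$ satisfies (P) with the constant $12(1+L)^5$.

By Step 3, the finite-dimensional subspaces of $N^\perp$ are uniformly isomorphic to Euclidean spaces. Thus $N^\perp$ has type 2 and cotype 2, and it is isomorphic to a Hilbert space. Since it has finite codimension in $E_1^*$, the same is true of $E_1^*$ and hence of $E_1$. This is a contradiction.

**Step 5.** We construct $Y$ so that no Lipschitz mapping $G:E_2\to E_1^{**}$ satisfies

$$G(0)=0,\qquad\|A^{**}G(b)-b\|\le\tfrac1{12}\|b\|\quad(b\in E_2).\tag{3.1}$$

Put $N_0=\{0\}$. Given $N_{k-1}$, use Step 4 to choose a finite-dimensional $W_k\subset N_{k-1}^\perp$ such that $R_{W_k}$ has no $(k,\frac12)$-inverse. Then choose a finite-dimensional $N_k\supset N_{k-1}$ that norms $W_1+\dots+W_k$. Define

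$$Y=\{x\in E_1:\langle x,w\rangle=0\ \text{ for all }w\in W_k\text{ and all }k\}.$$

For $w_j\in W_j$, restriction to $N_{k-1}$ gives $\|w_1+\dots+w_{k-1}\|\le2\|w_1+\dots+w_k\|$. Hence

$$\|w_k\|\le3\|w_1+\dots+w_k\|\le6\,\|(w_1+\dots+w_k)|_{N_k}\|.$$

For $\xi\in W_k^*$, the functional $(w_1+\dots+w_k)|_{N_k}\mapsto\xi(w_k)$ is therefore well defined and has norm at most $6\|\xi\|$. By the Hahn–Banach theorem it is represented by some $x\in N_k$ with $\|x\|\le6\|\xi\|$.

This $x$ agrees with $\xi$ on $W_k$ and annihilates $W_j$ for $j<k$. It also annihilates $W_j$ for $j>k$, because $W_j\subset N_k^\perp$. These conditions determine $Ax$. So $I_k\xi=Ax$ defines a linear map $I_k:W_k^*\to E_2$ with $\|I_k\|\le6$.

Since $W_k\subset Y^\perp=E_2^*$, restriction gives a map $\pi_k:E_2^{**}\to W_k^*$ with

$$\|\pi_k\|\le1,\qquad\pi_kA^{**}=R_{W_k},\qquad\pi_kI_k=I.$$

If an $L$-Lipschitz mapping $G$ satisfied (3.1), then $G\circ I_k$ would be a $(6L,\frac12)$-inverse of $R_{W_k}$. This is impossible for $k\ge6L$.

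**Step 6.** We deduce (a), (b) and (c).

If (a) or (b) failed, Lemmas 2.2 and 2.3 would give a Lipschitz mapping satisfying (3.1).

Suppose that $U$ and $\theta$ are as in (c), and choose $k$ with $\theta^k\le\frac1{12}$. The mapping $\Delta=I-U^k$ is Lipschitz and vanishes on $Y$, so $y\mapsto\Delta(x+y)$ is bounded on $Y$ for each $x$. Let $\mathfrak m$ be an invariant mean on the abelian group $Y$, and define $\widetilde G:E_1\to E_1^{**}$ by

$$\langle\widetilde G(x),w\rangle=\mathfrak m_y\langle\Delta(x+y),w\rangle\qquad(w\in E_1^*).$$

This mapping is Lipschitz, vanishes at $0$ and is constant on the cosets of $Y$. Hence $\widetilde G=G\circ A$ with $G$ Lipschitz. For $w\in Y^\perp$ with $\|w\|\le1$,

$$|\langle\widetilde G(x)-x,w\rangle|=|\mathfrak m_y\langle U^k(x+y),w\rangle|\le\theta^k\|Ax\|.$$

Thus $G$ satisfies (3.1), contrary to Step 5. ∎

**Corollary 3.2.** *For a Banach space $E_1$ the following are equivalent.*

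*(i) $E_1$ is isomorphic to a Hilbert space.*

*(ii) For every bounded linear surjection $A$ of $E_1$ onto a Banach space, there is a Lipschitz mapping $f$ on the unit ball of the range with $\sup_{\|b\|\le1}\|Af(b)-b\|<1$.*

*(iii) Every such surjection admits a Lipschitz method that has a rate on a nonmeagre set.*

*(iv) For every closed subspace $Y$ there are $\theta\in[0,1)$ and a Lipschitz mapping $U:E_1\to E_1$ that fixes each point of $Y$ and satisfies $\operatorname{dist}(Ux,Y)\le\theta\operatorname{dist}(x,Y)$ for all $x$.*

*Proof.* Under (i), bounded linear right inverses and projections give (ii)–(iv). The converse implications follow from Theorem 3.1. ∎

**Corollary 3.3.** *Let $E_1$, $E_2$ and $A$ be as in Theorem 3.1, and let $0<\varepsilon_n\to0$. In (1.2), replace $B$ at step $n$ by any mapping $B_n:E_2\to E_1$ that is Lipschitz on bounded sets. Suppose that the $B_n$, the Lipschitz mappings $V$ and $F$, the parameters and the starting point are chosen independently of $S$. Then, for all $b$ outside a meagre set, the iterates for the strict pseudo-contractions $T=I$ and $S\equiv b$ satisfy*

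$$\limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,\Omega)}{\varepsilon_n}=\infty.$$

*Proof.* By induction, $b\mapsto x_n$ is Lipschitz on bounded sets. Since $\operatorname{dist}(x_n,\Omega)=\|Ax_n-b\|$, Theorem 3.1(b) applies. ∎

The same proof covers every scheme in which $x_n$ is formed by a fixed finite sequence of evaluations of $T$, $S$ and prescribed mappings that are Lipschitz on bounded sets. This includes multistep and inertial schemes built in that way.

**Remark 3.4.** Let $E_1$ in Theorem 3.1 be uniformly convex and 2-uniformly smooth, as in [7]. Its quotient $E_2$ has the same properties. Let $P_Y$ be the metric projection onto $Y$ and put $v=x-P_Yx$. The functional $A^*J_2Ax$ has norm $\|Ax\|=\|v\|$ and takes the value $\|v\|^2$ at $v$, so it equals $J_1v$. For $S=0$ we obtain

$$I-\gamma J_1^{-1}A^*J_2(I-S)A=(1-\gamma)I+\gamma P_Y.$$

By Theorem 3.1(c), this mapping is not even Lipschitz for $0<\gamma<2$. Thus [7, Lemma 2.5] fails in every such space. Its proof uses the identity $A^*J_2A=\|A\|^2J_1$, which is false whenever $A$ is nonzero and not injective.

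Here $J_1^{-1}A^*J_2$ is an exact right inverse of $A$ that is not Lipschitz on bounded sets. Corollary 3.3 concerns its Lipschitz substitutes and makes no claim about the speed of (1.2) with this choice of $B$.

**Remark 3.5.** Both requirements in Corollary 3.2(iii) are needed.

First, a rate cannot be replaced by mere convergence. Let $E_2$ be separable, with a dense sequence $(b_i)$, and let $f$ be a continuous right inverse of $A$, which exists by the Bartle–Graves theorem [19]. Put

$$w_{n,i}(b)=\max\Big\{0,\ \tfrac1n+\min_{j\le n}\|b-b_j\|-\|b-b_i\|\Big\},\qquad x_n(b)=\frac{\sum_{i\le n}w_{n,i}(b)f(b_i)}{\sum_{i\le n}w_{n,i}(b)}.$$

The weights are bounded and Lipschitz, and their sum is at least $1/n$. So $(x_n)$ is a Lipschitz method, and $x_n(b)\to f(b)$ for every $b$.

Second, the Lipschitz condition cannot be replaced by a Hölder condition of any fixed order less than one. For a quotient map on $\ell_p$, $p>2$, the mapping $J_2$ is Lipschitz and $J_1^{-1}$ is Hölder of order $1/(p-1)$ on bounded sets; see [20]. The exact right inverse $J_1^{-1}A^*J_2$ has the same order, which tends to $1$ as $p\downarrow2$.

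We now turn to a single operator. If its range space is a Hilbert space, Lipschitz approximate inverses can be linearized.

**Theorem 3.6.** *Let $E_1$ be reflexive, $H$ a Hilbert space, $A:E_1\to H$ a bounded linear operator, and $G:H\to E_1$ an $L$-Lipschitz mapping.*

*(i) If $|AG(b)-b|\le\theta|b|$ for all $b$, then there is a linear $B:H\to E_1$ with $\|B\|\le L$ and $\|AB-I\|\le\theta$.*

*(ii) If $T_2(E_1)<\infty$ and $|AG(Ax)-Ax|\le\theta\|x\|$ for all $x$, then there is a linear $B:H\to E_1$ with $\|B\|\le L$ and $\|ABA-A\|\le\theta\,T_2(E_1)$.*

*Proof.* Put $(X,R)=(H,I)$ in case (i) and $(X,R)=(E_1,A)$ in case (ii). In both cases $|AG(Rv)-Rv|\le\theta\|v\|$ for $v\in X$. Let $\tau=\theta\,T_2(X)$. Let $\mathcal B$ be the set of linear operators $H\to E_1$ of norm at most $L$. It is convex, and it is compact in the weak operator topology because $E_1$ is reflexive.

Fix $v_1,\dots,v_m\in X$. Put $z_i=Rv_i$, $\Gamma=\sum g_iz_i$ and $H_0=\operatorname{span}\{z_i\}$. The vector $\Gamma$ has a Gaussian density on $H_0$. Hence $z\mapsto\mathbb E\,G(z+\Gamma)$ is differentiable and $L$-Lipschitz on $H_0$. Its derivative at $0$, composed with the orthogonal projection onto $H_0$, is an element $B$ of $\mathcal B$. Moreover,

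$$Bz_i=\frac d{dt}\Big|_{t=0}\mathbb E\big[G(\Gamma)e^{tg_i-t^2/2}\big]=\mathbb E\,g_iG(\Gamma).$$

Thus $ABz_i-z_i=\mathbb E\,g_i(AG(\Gamma)-\Gamma)$, and Bessel's inequality gives

$$\sum|ABz_i-z_i|^2\le\mathbb E|AG(\Gamma)-\Gamma|^2\le\tau^2\sum\|v_i\|^2.$$

So each function

$$B\mapsto\sum_i\big(|ABRv_i-Rv_i|^2-\tau^2\|v_i\|^2\big)$$

is nonpositive somewhere on $\mathcal B$. These functions are convex and lower semicontinuous. They form a convex cone, since the families $(v_i)$ can be rescaled and concatenated. Lemma 2.5(iii) gives $B\in\mathcal B$ with $\|ABR-R\|\le\tau$. ∎

**Remark 3.7.** If $\theta<1$ in Theorem 3.6(i), then $B(AB)^{-1}$ is a linear right inverse of $A$. By Lemma 2.2, a surjection from a reflexive space onto a Hilbert space therefore admits a Lipschitz method with a rate on a nonmeagre set if and only if its kernel is complemented. Part (ii) applies to every 2-uniformly smooth $E_1$ and does not require $A$ to have closed range.

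The next example shows that the criterion in Remark 3.7 fails for general ranges, even among the spaces considered in [7].

**Example 3.8.** For $j\ge1$ put $p_j=4-1/j$, and define $t_j\in(0,1)$ by $t_j^{1-p_j/p_{j+1}}=\frac12$. Let $X_j$ be $\ell_2$ with the equivalent norm

$$\|h\|_{X_j}=\big(\|h\|_{p_j}^2+\tfrac12t_j^{p_j}\|h\|_2^2\big)^{1/2}.$$

Put

$$E_2=\Big(\bigoplus_j\ell_{p_j}\Big)_2,\qquad E_1=E_2\oplus_2\Big(\bigoplus_jX_j\Big)_2.$$

Both spaces embed isometrically in $\ell_2$-sums of spaces $\ell_r$ with $2\le r\le4$. They are therefore uniformly convex and 2-uniformly smooth. Define a bounded operator $A:E_1\to E_2$ by

$$A(z,h)=(z_j-z_{j-1}+h_j)_{j\ge1},\qquad z_0=0.$$

We claim that $A$ has a $(4,\frac12)$-inverse but no bounded linear right inverse.

For $v\in\ell_{p_j}$, let $c_j(v)$ be obtained by truncating each coordinate to $[-\tau,\tau]$, where $\tau=t_j\|v\|_{p_j}$. Put $s_j(v)=v-c_j(v)$. Then $s_j(v)$ has at most $t_j^{-p_j}$ nonzero coordinates, and

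$$\|c_j(v)\|_{p_{j+1}}\le\tau^{1-p_j/p_{j+1}}\|v\|_{p_j}^{p_j/p_{j+1}}=\tfrac12\|v\|_{p_j}.\tag{3.2}$$

At a fixed level, both the truncation and its remainder are 1-Lipschitz. Suppose that $\|v\|_{p_j}\le\|v'\|_{p_j}$. Raising the level to $t_j\|v'\|_{p_j}$ changes at most $t_j^{-p_j}$ coordinates of the truncation of $v$, each by at most $t_j\|v-v'\|_{p_j}$. Hence $c_j$ and $s_j$ are 2-Lipschitz on $\ell_{p_j}$.

The difference $s_j(v)-s_j(v')$ has at most $2t_j^{-p_j}$ nonzero coordinates, so $s_j$ is $\sqrt8$-Lipschitz into $X_j$. Therefore

$$G(b)=\big((c_j(b_j))_j,\ (s_j(b_j))_j\big)$$

is $\sqrt{12}$-Lipschitz from $E_2$ to $E_1$. Also $b-AG(b)=(0,c_1(b_1),c_2(b_2),\dots)$, which has norm at most $\frac12\|b\|$ by (3.2). The iteration

$$x_{n+1}=x_n+G(b-Ax_n)$$

at least halves the residual at each step, and its increments decay geometrically. It thus converges to a solution of $Ax=b$. In particular, $A$ is onto.

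Suppose that $R$ is a bounded linear right inverse of $A$. For $v\in\ell_3$ write $R(v,0,0,\dots)=((Z_jv)_j,(K_jv)_j)$. The identity $AR=I$ gives

$$Z_jv=v-(K_1+\dots+K_j)v.$$

By Pitt's theorem [21, Chapter 2], every bounded operator from $\ell_3$ to $\ell_2$ is compact. Hence $\|K_je_n\|_2\to0$ for the unit vectors $e_n$, and $\|Z_je_n\|_{p_j}\to1$ for each $j$. It follows that $\|R\|^2\ge m$ for every $m$, which is impossible. So $\ker A$ is uncomplemented, and by [10] $A$ has no exact Lipschitz right inverse either.

Finally, we measure the obstruction in finite dimensions, using the Walsh matrices that Sobczyk [22] used for linear projections.

**Example 3.9.** Let $1<p<\infty$, $q=p/(p-1)$ and $\delta=|\frac12-\frac1p|$. Let $n$ be a power of two, and let $\Psi$ be the symmetric orthogonal Walsh matrix, with entries $\pm n^{-1/2}$. Define $A(x,y)=x+\Psi y$ on $\ell_p^{2n}$, and let $Z$ be $\mathbb R^n$ with the quotient norm. Put $m_r=(\mathbb E|g_1|^r)^{1/r}$. We claim that every $(L,\theta)$-inverse $(G_1,G_2)$ of $A$ with $\theta\le1/(2m_pm_q)$ satisfies

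$$L\ge\tfrac14n^\delta.$$

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^n$. Since $z=\frac12A(z,\Psi z)$ and $\|w\|_{Z^*}=\|(w,\Psi w)\|_q$, Hölder's inequality gives $\mathbb E\|\Gamma\|_Z\|\Gamma\|_{Z^*}\le m_pm_qn$. Consequently,

$$\mathbb E\langle G_1(\Gamma),\Gamma\rangle+\mathbb E\langle G_2(\Gamma),\Psi\Gamma\rangle\ge n-\theta m_pm_qn\ge n/2.$$

Take $v_i=e_i$ if $p\ge2$ and $v_i=\Psi e_i$ if $p<2$. Then $\|\Psi v_i\|_p\|v_i\|_q=n^{-\delta}$, and both $\|v_i\|_Z$ and $\|\Psi v_i\|_Z$ are at most $\|\Psi v_i\|_p$. Expand $\Gamma$ in the orthonormal basis $(v_i)$ for the first term and in $(\Psi v_i)$ for the second. Lemma 2.7 bounds each term by $Ln^{1-\delta}$, which proves the claim.

The exact linear right inverse $z\mapsto\frac12(z,\Psi z)$ has norm at most $\frac12(1+\|\Psi\|_{p\to p})\le n^\delta$. For these operators, allowing both nonlinearity and a relative error of $1/(2m_pm_q)$ thus reduces the Lipschitz constant by a factor of at most four.
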